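# Weighted Chi-Squared Dimension Tests for Sliced Inverse Moment Regression with $o(n)$ Predictors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Ye and Yang showed that the dimension test statistic of Sliced Inverse Moment Regression (SIMR) is asymptotically weighted chi-squared when the number $p$ of predictors is fixed. We prove that this approximation holds whenever $p/(n\lambda)\to0$, where $n$ is the sample size and $\lambda$ is the smallest nonzero eigenvalue of the candidate matrix. The predictors need not be normal or have independent components. They satisfy a condition on quadratic forms which, for a fixed population, amounts to finite fourth moments. Two examples show that the range cannot be enlarged. The usual plug-in weights fail once $p^2/n\to\infty$. We therefore construct a sign-flip test, which has asymptotically exact level in the whole range, even when the SIMR combination is selected from the data. The approximation and the test extend to Sliced Average Variance Estimation and Directional Regression.

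## 1. Introduction

Consider the regression of a response $y$ on a $p$-dimensional predictor $x$ with mean $\mu$ and nonsingular covariance matrix $\Sigma$, and write $z=\Sigma^{-1/2}(x-\mu)$. Dimension reduction looks for a matrix $\gamma$, with as few columns as possible, such that $y$ and $z$ are independent given $\gamma'z$. The number of columns is usually inferred by testing the rank of a candidate matrix.

Sliced Inverse Regression (SIR; Li, 1991) builds this matrix from the first inverse moment. Sliced Average Variance Estimation (SAVE; Cook and Weisberg, 1991), Directional Regression (DR; Li and Wang, 2007) and SIMR (Ye and Yang, 2010) also use the second. The main theorem of Ye and Yang states that $n$ times the sum of the trailing eigenvalues of the SIMR matrix converges to a weighted sum of chi-squared variables. Related results are due to Bura and Cook (2001) and Bura and Yang (2011). Bootstrap tests were developed by Portier and Delyon (2014), Chen and Fang (2019) and Nordhausen et al. (2022). All of these results keep $p$ fixed.

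For diverging $p$, Zhu et al. (2006) and Lin et al. (2018) studied the consistency of SIR. Yu et al. (2026) test the dimension through prediction risk, assuming that a prediction rule can be learned at rate $o_p(n^{-1/4})$. The special case of rank zero is closely related to testing equality of covariance matrices. There, unstandardized statistics are available for large $p$ (Li and Chen, 2012), and likelihood ratio statistics are understood for $p$ proportional to $n$ under independent components (Bai et al., 2009; Dörnemann, 2022). We know of no null distribution for the SIMR, SAVE or DR statistic at a positive rank with diverging $p$.

The difficulty is that these statistics have mean of order $p^2$ but standard deviation of order $p$. Expanding the inverse sample covariance matrix produces individual terms of order $p^3/n$, which suggests a restriction to $p=o(\sqrt n)$. We show that such terms cancel and that the correct range is $p=o(n)$ for signals of fixed strength.

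Section 2 gives the notation and conditions. Section 3 establishes the cancellation. Section 4 contains the weighted chi-squared approximation and a test that is valid in the same range. Section 5 shows by two examples that the range is sharp. A discussion follows, and the proofs are collected in the Appendix.

## 2. Dimension Reduction Context

### 2.1. Candidate Matrix and Test Statistic

For each $n$, the data $(y_i,x_i)$, $i\le n$, are i.i.d. Their distribution and $p$ may depend on $n$. We write $\|\cdot\|$ for the Euclidean or operator norm and $\|\cdot\|_F$ for the Frobenius norm. Order symbols for matrices refer to the operator norm.

A nonrandom partition of the range of $y$ defines the slice indicator $\tilde y\in\{1,\dots,H\}$. Put $f_h=P(\tilde y=h)$, $b_h=\{1(\tilde y=h)-f_h\}/\sqrt{f_h}$, and
$$
m_h=E(b_hz)=\sqrt{f_h}\,E(z\mid\tilde y=h),\qquad
A_h=E(b_hzz')=\sqrt{f_h}\,\{E(zz'\mid \tilde y=h)-I\}.
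$$
For fixed $\alpha\in(0,1)$, the SIMR candidate matrix is $BB'$, where
$$
B=\big(\sqrt{1-\alpha}\,A_1,\dots,\sqrt{1-\alpha}\,A_H,\ \sqrt\alpha\,m_1,\dots,\sqrt\alpha\,m_H\big).
$$
Let $d=\operatorname{rank}B$. Under the linearity and constant covariance conditions, the column space of $B$ lies in the central dimension reduction subspace. When the two spaces coincide, $d$ is the dimension of the regression. Our results concern the rank $d$ and use neither condition.

Sample versions carry hats. They use sample averages, the slice frequencies $\hat f_h$, and $\hat z_i=\hat\Sigma^{-1/2}(x_i-\bar x)$, where $\hat\Sigma$ has divisor $n$. The sample version of $B$ is denoted by $\hat U$. If $\hat\lambda_1\ge\dots\ge\hat\lambda_p$ are the eigenvalues of $\hat U\hat U'$, the statistic of Ye and Yang for rank $k$ is
$$
\hat\Lambda_k=n\sum_{j>k}\hat\lambda_j .
$$

### 2.2. Conditions

Let $\lambda$ be the $d$th largest eigenvalue of $BB'$, with $\lambda=1$ if $d=0$. Neither $d$ nor the order of $\lambda$ depends on $\alpha$.

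**(C1)** $H\ge2$ and $d$ are fixed, $p>d$, and $\min_hf_h$ is bounded away from zero.

**(C2)** The variables $(z'Az-\operatorname{tr}A)^2$, indexed by $n$ and by symmetric $A$ with $\|A\|_F\le1$, are uniformly integrable.

**(C3)** $p/(n\lambda)\to0$.

Since the $b_h$ are bounded, so are $\|B\|$ and $\lambda$. Hence (C3) implies $p/n\to0$. Condition (C2) involves only the marginal distribution of the predictors.

**Proposition 1.** *Condition (C2) holds in each of the following cases:*

*(a) the distribution of $z$ is fixed and has finite fourth moments;*

*(b) $z$ is a rotation of a vector with independent coordinates whose fourth powers are uniformly integrable;*

*(c) $z$ is log-concave.*

## 3. The Effect of Standardization

In this section $v_1,\dots,v_n$ are independent vectors in $\mathbb R^q$. For a constant $\kappa$ and all symmetric $A$, they satisfy
$$
E(v_iv_i')=I,\qquad \operatorname{Var}(v_i'Av_i)\le\kappa\|A\|_F^2. \tag{1}
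$$
Let $X_i=v_iv_i'-I$ and $g_i=\operatorname{tr}X_i$, and let $s_1,\dots,s_n$ be constants in $[-1,1]$. We first need a norm bound without logarithmic factors.

**Lemma 1.** *If $q\le n/16$, there is a constant $C=C(\kappa)$ such that, for all $M>0$,*
$$
P\Big(\max_{j\le n}\Big\|\sum_{i\le j}s_iX_i\Big\|>M\sqrt{nq}\Big)\le C/M .
$$

The proof follows the barrier method of Batson et al. (2012) and Srivastava and Vershynin (2013), with the potential used by Allen-Zhu et al. (2015).

The next lemma is the main technical step. It removes the inverse sample covariance matrix from the statistic.

**Lemma 2.** *Suppose that $q/n\to0$ and $\sum_is_i=0$. Let $S=n^{-1}\sum_iv_iv_i'$ and $D=n^{-1}\sum_is_iv_iv_i'$. Then*
$$
n\operatorname{tr}\{(DS^{-1})^2\}=\frac1n\sum_{i\ne j}s_is_j\operatorname{tr}(X_iX_j)+\frac1n\sum_is_i^2(q^2-q+g_i^2)+O_p\big(q\sqrt{q/n}\big),
$$
*uniformly over the constants $s_i$ and the distributions satisfying (1).*

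The trace on the left is minus the second derivative of $\log\det(S+\theta D)$ at zero. We build $S+\theta D$ one observation at a time, representing the observations not yet inserted by multiples of $I$. These multiples are chosen from the equation of Marchenko and Pastur (1967), which makes the leading drift cancel. Rank-one martingale expansions are standard in random matrix theory; see Bai and Silverstein (2004).

## 4. Dimension Tests with a Diverging Number of Predictors

### 4.1. A Weighted Chi-Squared Approximation

Let $Q$ and $\Pi$ be the projections onto the orthogonal complements of the column space and the row space of $B$. Define
$$
\phi_h=b_h(zz'-I)-zm_h',\qquad
\psi=\big(\sqrt{1-\alpha}\,\phi_1,\dots,\sqrt{1-\alpha}\,\phi_H,\ \sqrt\alpha\,b_1z,\dots,\sqrt\alpha\,b_Hz\big).
$$
Then $E\psi=B$, so $\xi=\operatorname{Vec}(Q\psi\Pi)$ is centered. Put
$$
W=E(\xi\xi'),\qquad L=\sum_jw_jK_j,
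$$
where the $w_j$ are the eigenvalues of $W$ and the $K_j$ are independent $\chi_1^2$ variables. To exclude a degenerate limit we use one more condition.

**(C4)** $\liminf_n\operatorname{tr}W>0$.

This is automatic when $p\ge d+2$; see (12) below.

The dimension of $\xi$ may far exceed $n$. In place of the multivariate central limit theorem we use a version of Lindeberg's principle for quadratic forms. Wang and Xu (2022) prove a closely related result under different moment conditions.

**Lemma 3.** *Let $\zeta_1,\dots,\zeta_n$ be i.i.d. centered vectors of dimension $O(p^2)$ with covariance matrix $V$. Suppose that $(a'\zeta_1)^2$ is uniformly integrable over $n$ and $\|a\|\le1$. Let $J$ be symmetric with $\|J\|=O(1)$, and let $G\sim N(0,V)$. Then*
$$
\frac1{np}\sum_{i\ne j}\zeta_i'J\zeta_j\qquad\text{and}\qquad\frac{G'JG-\operatorname{tr}(JV)}p
$$
*are bounded in $L^2$, and the difference of their characteristic functions tends to zero pointwise.*

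**Theorem 1.** *Under (C1)–(C3),*
$$
\hat\Lambda_d=\operatorname{tr}W+\frac1n\sum_{i\ne j}\xi_i'\xi_j+o_p(p). \tag{2}
$$
*If (C4) also holds, then*
$$
\sup_t\big|P(\hat\Lambda_d\le t)-P(L\le t)\big|\longrightarrow0. \tag{3}
$$

For a fixed population with finite fourth moments, (C2) and (C3) hold, and $W$ is the limiting covariance matrix of $\sqrt n\operatorname{Vec}(Q\hat U\Pi)$. Theorem 1 therefore contains Theorem 1 of Ye and Yang (2010).

### 4.2. Estimated Weights

Ye and Yang estimate $W$ by substituting sample moments, and then apply Satterthwaite's approximation. Their estimate has rank at most that of the sample version of their matrix $\Delta_0$. The latter consists of within-slice sample covariance matrices bordered by $p$ rows and columns, so its rank is at most $n+2p\le3n$. The Satterthwaite degrees of freedom cannot exceed this rank. In high dimensions so few terms are not enough, however their weights are chosen.

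**Proposition 2.** *Assume (C1)–(C3) and $p^2/n\to\infty$. Let $\mathcal F_n$ consist of the distribution functions of nonnegative combinations of $3n$ independent $\chi^2_1$ variables, and of nonnegative multiples of $\chi^2_\nu$ with $1\le\nu\le3n$. Then*
$$
\liminf_n\ \inf_{F\in\mathcal F_n}\ \sup_t\big|P(\hat\Lambda_d\le t)-F(t)\big|\ge\tfrac12 .
$$

A related failure of plug-in variance estimates is known in high-dimensional mean testing (Bai and Saranadasa, 1996).

### 4.3. A Sign-Flip Test and the Choice of $\alpha$

Ye and Yang select $\alpha$ by comparing $p$-values. The following algorithm accounts for such a selection over a fixed finite set $\mathcal A\subset(0,1)$, which may be a single point. It tests rank $k$ without forming an estimate of $W$.

First, for each $\alpha\in\mathcal A$, compute the sample versions $\hat\psi_i$ of $\psi$. Let $\hat Q_k$ and $\hat\Pi_k$ project onto the orthogonal complements of the leading $k$ left and right singular vectors of $\hat U$.

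Second, draw independent fair signs $e_1,\dots,e_n$, common to all $\alpha$, and set
$$
U^e=\frac1n\sum_ie_i\hat\psi_i,\qquad \Lambda_k^e=n\|\hat Q_kU^e\hat\Pi_k\|_F^2 .
$$

Third, with $P^*$ denoting probability over the signs given the data, put $\hat G_\alpha(t)=P^*\{\Lambda_k^e(\alpha)\ge t\}$ and
$$
\hat\pi=\min_{\alpha\in\mathcal A}\hat G_\alpha\{\hat\Lambda_k(\alpha)\},\qquad
\pi^e=\min_{\alpha\in\mathcal A}\hat G_\alpha\{\Lambda^e_k(\alpha)\}.
$$
The reported $p$-value is $\hat P_k=P^*(\pi^e\le\hat\pi)$. In practice $P^*$ is evaluated by simulation.

The algorithm combines projection on estimated null spaces (Chen and Fang, 2019), random signs (Wang and Xu, 2022), and calibration of a minimum $p$-value (Westfall and Young, 1993).

**Theorem 2.** *Assume (C1)–(C4) for every $\alpha\in\mathcal A$. Then $\hat P_d$ converges in distribution to the uniform law on $(0,1)$, and $\hat P_k\to0$ in probability for $k<d$. Consequently, if $\beta\in(0,1)$ and $\hat d$ is the first $k$ with $\hat P_k>\beta$, then*
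$$
P(\hat d<d)\to0,\qquad P(\hat d=d)\to1-\beta .
$$

### 4.4. SAVE and DR

Write $A=(A_1,\dots,A_H)$, $m=(m_1,\dots,m_H)$, $\phi=(\phi_1,\dots,\phi_H)$ and $b=(b_1,\dots,b_H)'$. The sliced SAVE matrix is $BB'$, and the DR matrix is $2BB'$, for the following choices of $B$. The corresponding $\psi$ is given alongside.
$$
\begin{aligned}
\text{SAVE:}\quad&B=\big(A_h-f_h^{-1/2}m_hm_h'\big)_{h\le H},&&\psi=\big(\phi_h-f_h^{-1/2}b_hzm_h'\big)_{h\le H};\\
\text{DR:}\quad&B=\big(A,\ mm',\ \|m\|_F\,m\big),&&\psi=\big(\phi,\ zb'm',\ \|m\|_F\,zb'\big).
\end{aligned}
$$

**Corollary 1.** *With these definitions, and with $\lambda$ and $W$ defined accordingly, Theorem 1 holds for SAVE and for DR. So does Theorem 2, with no minimization over $\alpha$.*

## 5. Two Examples

Condition (C3) requires $p/n$ to be small and the weakest signal to be large compared with $p/n$. Neither requirement can be relaxed. Both examples satisfy (C1), (C2) and (C4).

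### 5.1. Proportionally Many Predictors

**Proposition 3.** *Let $z\sim N(0,I_p)$ be independent of $y$, so that $d=0$. Assume (C1) and $p/n\to c\in(0,1)$. Then the distance in (3) stays bounded away from zero.*

### 5.2. A Weak Direction

Let $y$ be a fair sign, with one slice for each value. For a unit vector $\gamma$ and a constant $\rho>0$, let
$$
z\mid y\sim N(0,I+y\theta\gamma\gamma'),\qquad\theta=\rho\sqrt{p/n},\qquad p\to\infty,\quad p/n\to0. \tag{4}
$$
Here $d=1$ and $n\lambda/p=(1-\alpha)\rho^2$, which can be any positive constant.

**Proposition 4.** *(a) Under (4), the distance in (3) stays bounded away from zero for every $\rho>0$.*

*(b) Let $\rho<1$. Consider any tests of $\theta=0$ against (4) with $\gamma$ unknown. The sum of the type I error and the maximal type II error stays bounded away from zero.*

Part (b) is a standard second moment argument, as in Cai and Ma (2013). Together with Theorem 2, it shows that the sign-flip test detects directions at the best possible worst-case order of $\lambda$.

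## 6. Discussion

For signals of fixed strength, the weighted chi-squared law describes the SIMR statistic throughout $p=o(n)$. Its plug-in version fails beyond the order $\sqrt n$. Random signs close this gap and also account for the selection of $\alpha$.

The results are asymptotic. They keep $H$ and $d$ fixed and use nonrandom slice boundaries. Condition (C2) excludes multivariate $t$ predictors with fixed degrees of freedom and diverging $p$. Sharpness refers to the class of regressions as a whole: Section 5 does not rule out a corrected approximation outside (C3).

## Appendix

The letter $C$ denotes a constant that may change from line to line. We use the following fact several times.

**(U)** If $\eta_j$ are independent and centered with uniformly integrable squares, then the variables $(\sum_ja_j\eta_j)^2$, $\sum_ja_j^2\le1$, are uniformly integrable.

Indeed, truncating and recentering each $\eta_j$ splits the sum into a part with bounded fourth moment and a part with arbitrarily small second moment. We also use the weak law of large numbers for uniformly integrable arrays with independent entries in each row.

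**Proof of Proposition 1.** For (a), note that $|z'Az-\operatorname{tr}A|\le\|zz'-I\|_F$.

For (b), we may omit the rotation. Apply (U) to the diagonal part of the quadratic form. The off-diagonal part is multilinear of degree two in independent variables with bounded fourth moments. Its fourth moment is at most $C\|A\|_F^4$ by Bonami's inequality.

For (c), Letwin (2026) proves that $\operatorname{Var}(z'Az)\le8\|A\|_F^2$ for every isotropic log-concave $z$. Under a log-concave law, the $L^4$ norm of a quadratic polynomial is at most a universal multiple of its $L^2$ norm (Carbery and Wright, 2001). ∎

**Proof of Lemma 1.** Put $\delta=\sqrt{q/n}\le1/4$. For symmetric $Y$ define
$$
F(Y)=\min_{x>\lambda_{\max}(Y)}\big[x+n\operatorname{tr}\{(xI-Y)^{-1}\}\big].
$$
Then $F(Y)\ge\lambda_{\max}(Y)$, $F(0)=2\sqrt{nq}$ and $F(Y-sI)=F(Y)-s$. Let $x$ be the minimizer, $G_t=\{(x+t)I-Y\}^{-1}$ and $G=G_0$. Stationarity gives $n\operatorname{tr}G^2=1$, and hence $\operatorname{tr}G\le\delta$.

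For $v$ satisfying (1), let $T=\inf\{t\ge0:v'G_tv\le1/2\}$. Since $\operatorname{tr}G_t\le1/4$, Chebyshev's inequality gives
$$
ET\le16\kappa\int_0^\infty\operatorname{tr}G_t^2\,dt=16\kappa\operatorname{tr}G\le16\kappa\delta .
$$
To bound $F(Y+svv')$, use the point $x+T$ if $0\le s\le1$, and the point $x$ if $-1\le s<0$. In both cases the Sherman–Morrison formula gives
$$
F(Y+svv')\le F(Y)+T+ns\,v'G^2v+2n(v'G^2v)(v'Gv).
$$
For positive semidefinite $A$, (1) implies $E(v'Av)^2\le(1+\kappa)(\operatorname{tr}A)^2$. By the Cauchy–Schwarz inequality, the last term has mean at most $2(1+\kappa)\delta$. Therefore
$$
EF\{Y+s(vv'-I)\}\le F(Y)+C\delta .
$$
Iterating, and repeating the argument with $-s_i$, gives $E\|\sum_is_iX_i\|\le C\sqrt{nq}$. The norms of the partial sums form a submartingale, so Doob's inequality finishes the proof. ∎

**Proof of Lemma 2.** Put $c=q/n$ and $\delta=\sqrt c$.

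*Step 1: interpolation.* For complex $|\theta|<1$, let $\omega_i=1+\theta s_i$. These numbers have average one. For small $c$, the map
$$
t\mapsto c+\frac1n\sum_i\frac{\omega_i^2t^2}{1+\omega_it}
$$
is a contraction of the disc $|t|\le2c$. Its fixed point $t=t(\theta)$ is analytic in $\theta$ and equals $c+O(c^2)$. With $\eta_i=\omega_i/(1+\omega_it)$, we have
$$
t\sum_i\eta_i=q,\qquad\eta_i=\omega_i+O(c),\qquad t(0)=\frac c{1-c}. \tag{5}
$$
Define
$$
S_i=\frac1n\sum_{j\le i}\omega_jv_jv_j'+\frac1n\sum_{j>i}\eta_jI,\qquad
T_i=S_{i-1}-\frac{\eta_i}nI=S_i-\frac{\omega_i}nv_iv_i'.
$$
Thus $S_0=(c/t)I$ and $S_n=S+\theta D$. With $Y_i=n^{-1}\sum_{j\le i}\omega_jX_j$, we have $S_i=I+Y_i+O(c)$ and $T_i=I+Y_{i-1}+O(c)$.

Fix $M$. Let $\Omega_i$ be the event that $\|\sum_{j\le l}X_j\|$ and $\|\sum_{j\le l}s_jX_j\|$ are at most $M\sqrt{nq}$ for all $l\le i$. Lemma 1 gives $P(\Omega_n^c)\le C/M$. From now on $n$ is large, and constants depend only on $M$ and $\kappa$. On $\Omega_{i-1}$,
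$$
R_i:=T_i^{-1}=I-Y_{i-1}+O(\delta^2).
$$
On $\Omega_n$, both $\|v_i\|^2/n$ and
$$
k_i:=v_i'R_iv_i/n-t
$$
are $O(\delta)$.

Write $[Z]_r=\{E(|Z|^r1_{\Omega_n})\}^{1/r}$. Suppose that $C_i$ is a complex symmetric matrix determined by $v_1,\dots,v_{i-1}$, with $\|C_i\|\le a$ on $\Omega_{i-1}$. The variables $\operatorname{tr}(X_iC_i)1_{\Omega_{i-1}}$ are martingale differences, so (1) gives
$$
[\operatorname{tr}(X_iC_i)]_2\le Ca\sqrt q,\qquad
\Big[\sum_{i\le l}\operatorname{tr}(X_iC_i)\Big]_2\le Ca\sqrt{nq}. \tag{6}
$$

*Step 2: the trace of the inverse is nearly constant.* Let $\tau=\max_i[\operatorname{tr}R_i-nt]_2$, which is finite. By (6), $[k_i]_2\le(C\sqrt q+\tau)/n$. On $\Omega_n$,
$$
\operatorname{tr}S_{i-1}^{-1}=\operatorname{tr}R_i-\frac{\eta_i}n\operatorname{tr}R_i^2+O(q/n^2),\qquad
\operatorname{tr}S_i^{-1}=\operatorname{tr}R_i-\frac{\eta_i\,v_i'R_i^2v_i}{n(1+\eta_ik_i)}.
$$
Subtracting,
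$$
\operatorname{tr}S_i^{-1}-\operatorname{tr}S_{i-1}^{-1}=-\frac{\eta_i}n\operatorname{tr}(X_iR_i^2)+O(\delta|k_i|+q/n^2).
$$
Also $\operatorname{tr}S_0^{-1}=nt$ and $\operatorname{tr}R_i-\operatorname{tr}S_{i-1}^{-1}=O(c)$. Summing and applying (6), we obtain $\tau\le C\delta+C\delta(\sqrt q+\tau)$. Hence $\tau=O(\delta\sqrt q)$. Since
$$
nk_i-g_i=\operatorname{tr}\{X_i(R_i-I)\}+\operatorname{tr}R_i-nt,
$$
it follows that $[nk_i-g_i]_2=O(\delta\sqrt q)$. Together with $[g_i]_2=O(\sqrt q)$ and $|k_i|=O(\delta)$, this yields
$$
\Big[\sum_i\eta_i^2k_i^2-\frac1{n^2}\sum_i\omega_i^2g_i^2\Big]_1=O(\delta^3),\qquad
\Big[\sum_i|k_i|^3\Big]_1=O(\delta^3). \tag{7}
$$

*Step 3: the log-determinant.* On $\Omega_n$, all the $S_i$ and $T_i$ are within $O(\delta)$ of $I$. Let $\ell=\operatorname{tr}\log$ be the branch of $\log\det$ given by the power series at $I$. Then
$$
\begin{aligned}
\ell(S_i)-\ell(T_i)&=\log(1+\omega_it)+\log(1+\eta_ik_i),\\
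\ell(S_{i-1})-\ell(T_i)&=\frac{\eta_i}n\operatorname{tr}R_i-\frac{\eta_i^2}{2n^2}\operatorname{tr}R_i^2+O(q/n^3).
\end{aligned}
$$
Consequently $\ell(S_i)-\ell(S_{i-1})$ equals
$$
\log(1+\omega_it)-\eta_it+\frac{\eta_i}n\operatorname{tr}(X_iR_i)-\frac{\eta_i^2k_i^2}2+\frac{\eta_i^2}{2n^2}\operatorname{tr}R_i^2+O(|k_i|^3+q/n^3).
$$
Now $\eta_iR_i=\omega_i(I-Y_{i-1})+O(\delta^2)$ and $\eta_i^2\operatorname{tr}R_i^2=\omega_i^2q+O(\delta q)$. Summing over $i$ and using (5)–(7) gives
$$
\ell(S+\theta D)=\Phi(\theta)+\frac1n\sum_i\omega_ig_i-\frac1{2n^2}\sum_{i\ne j}\omega_i\omega_j\operatorname{tr}(X_iX_j)-\frac1{2n^2}\sum_i\omega_i^2(g_i^2-q)+r(\theta), \tag{8}
$$
where $\sup_\theta[r(\theta)]_1=O(\delta^3)$ and
$$
\Phi(\theta)=q\log(c/t)+\sum_i\log(1+\omega_it)-q .
$$

*Step 4: differentiation.* On $\Omega_n$ the function $r$ is analytic. Cauchy's formula on $|\theta|=1/2$ and Fubini's theorem give $[r''(0)]_1=O(\delta^3)$.

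By (5), the partial derivative of the expression for $\Phi$ with respect to $t$ vanishes. Hence $\Phi'(\theta)=\sum_is_it/(1+\omega_it)$. Using $\sum_is_i=0$ and $t(0)/\{1+t(0)\}=c$, we get $\Phi''(0)=-c^2\sum_is_i^2$.

The second derivative of the left side of (8) at zero is $-\operatorname{tr}\{(DS^{-1})^2\}$. Differentiating (8) twice and multiplying by $-n$ gives the stated expansion on $\Omega_n$, with a remainder of mean absolute size $O(n\delta^3)=O(q\delta)$. As $M$ is arbitrary, the lemma follows. ∎

**Proof of Lemma 3.** Since $\|V\|=O(1)$, we have $\operatorname{tr}\{(JV)^2\}=O(p^2)$, which gives the $L^2$ bounds.

Replace the $\zeta_i$ one at a time by independent $G_i\sim N(0,V)$. At step $i$, the terms involving $\zeta_i$ add up to $Z_i=2\zeta_i'JT_i/(np)$, where $T_i$ is the sum of the other current vectors. By (U) applied to each coordinate, $\|T_i\|^2/(np^2)$ is uniformly integrable. Moreover,
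$$
nZ_i^2\le C\,\frac{\|T_i\|^2}{np^2}\,(a_i'\zeta_i)^2
$$
for a unit vector $a_i$ determined by $T_i$. Since $T_i$ is independent of $\zeta_i$, conditioning on $T_i$ shows that $nZ_i^2$ is uniformly integrable. The same holds with $G_i$ in place of $\zeta_i$.

The two versions of $Z_i$ have the same first two moments given the other vectors. By Taylor's formula, step $i$ changes the characteristic function by at most a constant times $E\min(Z_i^2,|Z_i|^3)$, summed over the two versions. This is $o(1/n)$ uniformly in $i$.

Finally, with $G=n^{-1/2}\sum_iG_i$, the Gaussian statistic is $(G'JG-n^{-1}\sum_iG_i'JG_i)/p$. Here $n^{-1}\sum_iG_i'JG_i=\operatorname{tr}(JV)+O_p(p/\sqrt n)$. ∎

**Choice of coordinates.** Any two affine standardizations of the sample differ by an orthogonal transformation. This multiplies all the $\hat\psi_i$ on the left and right by common orthogonal matrices, and leaves $\hat\Lambda_k$ and $\Lambda_k^e$ unchanged. Likewise, rotating $z$ preserves (C2), the products $\xi_i'\xi_j$ and the eigenvalues of $W$.

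We may therefore take $x=z=(u',v')'$, where $u\in\mathbb R^d$ corresponds to the column space of $B$ and $v\in\mathbb R^q$ with $q=p-d$. Since $QB=0$,
$$
E(v\mid\tilde y)=0,\qquad E(vu'\mid\tilde y)=0,\qquad E(vv'\mid\tilde y)=I. \tag{9}
$$
Put $a_i=(1,u_i')'$, and let $S_{aa}$, $S_{va}$, $S_{vu}$ and $S=S_{vv}$ be uncentered sample second moment matrices. We standardize $u_i$ in the usual way and take
$$
\hat v_i=\tilde S^{-1/2}(v_i-\Theta a_i),\qquad\Theta=S_{va}S_{aa}^{-1},\qquad\tilde S=S-\Theta S_{va}'.
$$

Let $\epsilon=\sqrt{p/n}$. For matrices of the same size,
$$
\big|\|Y\|_F^2-\|Z\|_F^2\big|\le\operatorname{rank}(Y-Z)\,\|Y-Z\|\,(\|Y\|+\|Z\|). \tag{10}
$$
Call a matrix *negligible* if it has bounded rank and norm $o_p(\epsilon)$. Adding a negligible matrix to a matrix of norm $O_p(\epsilon)$ changes $n\|\cdot\|_F^2$ by $o_p(p)$.

**Lemma 4.** *Assume (C1), (C2) and $p/n\to0$. Let the $e_i$ be either independent fair signs, or all equal to one, in which case $U^e=\hat U$. In the above coordinates, $\|U^e-E(e_1)B\|=O_p(\epsilon)$ and*
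$$
n\|QU^e\Pi\|_F^2=\operatorname{tr}W+\frac1n\sum_{i\ne j}e_ie_j\,\xi_i'\xi_j+o_p(p).
$$

**Proof.** *Step 1: norm bounds.* Call $l_i=(\tilde y_i,e_i)$ the label of observation $i$. Given the labels, the $v_i$ are independent and satisfy (1), by (9), (C1) and (C2). Write $z_i^+=(1,z_i')'$. For each label value $l$,
$$
\frac1n\sum_i1(l_i=l)\,z_i^+z_i^{+\prime}=E\{1(l_1=l)\,z_1^+z_1^{+\prime}\}+O_p(\epsilon). \tag{11}
$$
For the $vv$ block this follows from Lemma 1. The other blocks contain $O(p)$ entries, each of variance $O(1/n)$.

Thus $\Theta=O_p(\epsilon)$, $\tilde S=I+O_p(\epsilon)$, and the matrix that maps $z_i^+$ to $(1,\hat z_i')'$ is $I+O_p(\epsilon)$. Also, $\hat b_{ih}-b_{ih}$ depends on $i$ only through the label and is $O_p(n^{-1/2})$. These facts and (11) prove the first assertion.

Consider the last $q$ rows of $U^e$. Its $qH$ columns indexed by coordinates of $v$ form the *long part*, and the other $(d+1)H$ columns form the *short part*. Since $B$ vanishes in the long columns, $\Pi$ is block diagonal and is the identity on those columns. We treat the two parts separately.

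*Step 2: the short part.* Let $\hat a_i=(1,\hat u_i')'$. By (9) and (11),
$$
\begin{aligned}
\frac1n\sum_ie_i\hat b_{ih}\hat v_i\hat a_i'&=\frac1n\sum_ie_ib_{ih}v_ia_i'-E(e_1)\,S_{va}E(b_haa')+O_p(\epsilon^2),\\
\frac1n\sum_ie_i\hat v_i&=\frac1n\sum_ie_iv_i-E(e_1)\,\bar v+O_p(\epsilon^2).
\end{aligned}
$$
With a superscript $u$ denoting restriction to the coordinates of $u$,
$$
S_{va}E(b_haa')=\big(S_{vu}m_h^u,\ \ \bar v\,m_h^{u\prime}+S_{vu}A_h^u\big).
$$
When these formulas are substituted into $U^e$, the terms in $\bar v$ cancel. Up to a negligible matrix, the short part is therefore that of $n^{-1}\sum_ie_i\psi_i$, minus $E(e_1)S_{vu}$ times the first $d$ rows of $B$. The last term is annihilated by $\Pi$.

Expand the squared norm of what remains. The off-diagonal terms are the short part of $n^{-1}\sum_{i\ne j}e_ie_j\xi_i'\xi_j$. The short part of $\xi_i$ has $O(p)$ coordinates with uniformly integrable squares. So the average of the diagonal terms equals its expectation up to $o_p(p)$.

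*Step 3: the long part.* Put $s_{ih}=e_i\hat b_{ih}-n^{-1}\sum_je_j\hat b_{jh}$. These numbers are determined by the labels, sum to zero over $i$, and are bounded by a constant with probability tending to one.

In long block $h$, the contribution of $-\hat z_i\hat m_h'$ has rank at most one and norm $O_p(\epsilon^2)$, so it is negligible. Apart from the factor $\sqrt{1-\alpha}$, the rest of the block is
$$
\frac1n\sum_ie_i\hat b_{ih}(\hat v_i\hat v_i'-I)=\frac1n\sum_is_{ih}\hat v_i\hat v_i'.
$$
By (11), this differs from $\tilde S^{-1/2}D_h\tilde S^{-1/2}$ by a negligible matrix, where $D_h=n^{-1}\sum_is_{ih}v_iv_i'=O_p(\epsilon)$. Further, $\tilde S^{-1}-S^{-1}$ has bounded rank and norm $O_p(\epsilon^2)$. Hence $n$ times the squared Frobenius norm of the block is $n\operatorname{tr}\{(D_hS^{-1})^2\}+o_p(p)$. By Lemma 2, applied given the labels after rescaling the $s_{ih}$, this equals
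$$
\frac1n\sum_{i\ne j}s_{ih}s_{jh}\operatorname{tr}(X_iX_j)+\frac1n\sum_is_{ih}^2(q^2-q+g_i^2)+o_p(p).
$$

Given the labels, the variables $\operatorname{tr}(X_iX_j)$, $i<j$, are centered and uncorrelated, with variances $O(q^2)$. Their sum over any fixed pair of label values is therefore $O_p(nq)$. Since $s_{ih}-e_ib_{ih}$ is $O_p(n^{-1/2})$ and depends on $i$ only through the label, we may replace $s_{ih}$ by $e_ib_{ih}$ in the first sum.

For the second sum, the exact identity $n^{-1}\sum_i\hat b_{ih}^2=1-\hat f_h$ gives
$$
\sum_h\frac1n\sum_is_{ih}^2=H-1+O_p(1/n),
$$
and $q^2/n=o(p)$. As $g_i^2/q$ is uniformly integrable, $n^{-1}\sum_is_{ih}^2g_i^2=E(b_h^2g^2)+o_p(p)$.

On the other hand, $\|X\|_F^2=q^2-q+g^2+2(q-1)g$ and $E(g\mid\tilde y)=0$. The contribution of the long part to $\operatorname{tr}W$ is thus
$$
(1-\alpha)\Big\{(H-1)(q^2-q)+\sum_hE(b_h^2g^2)\Big\}. \tag{12}
$$
This matches the diagonal terms just computed. Adding the two parts proves the lemma. ∎

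**Proof of Theorem 1.** If $d=0$, (2) is Lemma 4. Otherwise put $N=\hat U-B$, $\hat Q=\hat Q_d$ and $\hat\Pi=\hat\Pi_d$. By Weyl's inequality, the $(d+1)$st singular value of $\hat U$ is at most $\|N\|$. Hence $\|\hat QB\|$ and $\|B\hat\Pi\|$ are at most $2\|N\|$.

The Moore–Penrose inverse $B^\dagger$ has norm $\lambda^{-1/2}$. Since $Q$ and $\hat Q$ have equal rank, Lemma 4 and (C3) give
$$
\|\hat Q-Q\|=\|\hat QBB^\dagger\|\le2\|N\|/\sqrt\lambda=o_p(1).
$$
Similarly $\|\hat\Pi-\Pi\|=o_p(1)$, and both differences have rank at most $2d$. Also
$$
\|\hat QB\hat\Pi\|=\|\hat QBB^\dagger B\hat\Pi\|\le4\|N\|^2/\sqrt\lambda=o_p(\epsilon).
$$
Thus $\hat Q\hat U\hat\Pi$ differs from $Q\hat U\Pi=QN\Pi$ by a negligible matrix. As $\hat\Lambda_d=n\|\hat Q\hat U\hat\Pi\|_F^2$, Lemma 4 gives (2). For random signs $\|U^e\|=O_p(\epsilon)$, so the same bounds give
$$
\Lambda_d^e=\operatorname{tr}W+\frac1n\sum_{i\ne j}e_ie_j\,\xi_i'\xi_j+o_p(p). \tag{13}
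$$

For a unit vector $a$, the variable $a'\xi$ is a sum of boundedly many terms $z'Az-\operatorname{tr}A$ and $c'z$, with bounded $\|A\|_F$ and $\|c\|$, each multiplied by a bounded function of $\tilde y$. Its square is uniformly integrable by (C2). By Lemma 3, $(\hat\Lambda_d-\operatorname{tr}W)/p$ and $(L-\operatorname{tr}W)/p$ are tight and have the same limit along any subsequence on which either converges.

We next show that these limits have no atoms. For large $n$ we have $\operatorname{tr}W\ge p^2/C$, by (12) when $q\ge2$ and by (C4) when $q=1$. Therefore
$$
\operatorname{Var}L=2\|W\|_F^2\ge\frac{2(\operatorname{tr}W)^2}{Hp(p+1)}\ge p^2/C .
$$
A nonzero quadratic polynomial $F$ of a Gaussian vector satisfies $P\{|F|\le\eta(EF^2)^{1/2}\}\le C\sqrt\eta$ (Carbery and Wright, 2001). Hence $\sup_tP(|L-t|\le\eta p)\le C\sqrt\eta$, as required. Pólya's theorem, applied along subsequences, now gives (3). ∎

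**Proof of Proposition 2.** Let $I_n=[\operatorname{tr}W-Mp,\operatorname{tr}W+Mp]$. By Theorem 1, $P(\hat\Lambda_d\in I_n)\ge1-C/M^2-o(1)$. Since $\operatorname{tr}W\ge p^2/C$, the image of $I_n$ under the logarithm has length $O(M/p)$.

By polar decomposition of a Gaussian vector, each law in $\mathcal F_n$ is that of $\chi^2_\nu$ times an independent nonnegative factor, with $1\le\nu\le3n$. By Stirling's formula, the density of $\log\chi_\nu^2$ is at most $C\sqrt\nu$. Each such law therefore gives $I_n$ probability $O(M\sqrt n/p)=o(1)$. The probabilities of an interval under two laws differ by at most twice their Kolmogorov distance. Let $M\to\infty$. ∎

**Proof of Theorem 2.** Let $e$ and $\tilde e$ be independent sign sequences. Form $\zeta_i$ by stacking the three groups
$$
(\xi_i(\alpha))_{\alpha\in\mathcal A},\qquad(e_i\xi_i(\alpha))_{\alpha\in\mathcal A},\qquad(\tilde e_i\xi_i(\alpha))_{\alpha\in\mathcal A}.
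$$
The groups are uncorrelated and have the same covariance matrix. Apply Lemma 3 with $J$ equal to an arbitrary scalar on each of the $3|\mathcal A|$ blocks, and use (2) and (13).

By the Cramér–Wold device, every subsequence has a further subsequence with the following property. The three vectors obtained from $\hat\Lambda_d(\alpha)$, $\Lambda_d^e(\alpha)$ and $\Lambda_d^{\tilde e}(\alpha)$, by subtracting $\operatorname{tr}W(\alpha)$ and dividing by $p$, converge jointly to independent copies of a vector $(Z_\alpha)$. Its marginals are continuous, as shown in the proof of Theorem 1.

Take a bounded continuous function of the second vector. Because the last two limits are independent, its conditional expectation given the data has variance tending to zero. So the conditional law of the second vector converges in probability to that of $(Z_\alpha)$. By Pólya's theorem, $\hat G_\alpha\{\operatorname{tr}W(\alpha)+pt\}$ converges to $G_\alpha(t)=P(Z_\alpha\ge t)$, uniformly in $t$ and in probability.

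It follows that $\hat\pi$ converges in law, and $\pi^e$ in conditional law, to $\min_\alpha G_\alpha(Z_\alpha)$. This minimum of finitely many uniform variables has no atoms. Another application of Pólya's theorem shows that $\hat P_d$ is asymptotically uniform.

Now let $k<d$. The matrices defining $\Lambda_k^e$ and $\Lambda_d^e$ have norms $O_p(\epsilon)$, and their difference has bounded rank. By (10) and (13), $\Lambda_k^e=\operatorname{tr}W+O_p(p)$. By Weyl's inequality,
$$
\hat\Lambda_k\ge\hat\Lambda_d+n\hat\lambda_d=\operatorname{tr}W+O_p(p)+n\lambda\{1+o_p(1)\}.
$$
Thus (C3) gives $\hat\pi\to0$ in probability. A union bound gives $\hat P_k\le|\mathcal A|\hat\pi$. The statements about $\hat d$ follow. ∎

**Proof of Corollary 1.** Both matrices $B$ have the same column space as $(A,m)$. For SAVE this follows because the sum of the blocks of $B$, weighted by $\sqrt{f_h}$, is $-mm'$. Hence (9) holds.

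In both cases $B=(A,0)+mK$ and $\psi=(\phi,0)+zb'K$, where the zero block is absent for SAVE. The matrix $K$ has $H$ rows and bounded norm. In our coordinates it has boundedly many nonzero columns, none of them long. By (11), its sample version satisfies $\|\hat K-K\|=O_p(\epsilon)$, so the first assertion of Lemma 4 holds.

Since $Q\,n^{-1}\sum_ie_i\hat z_i\hat b_i'=O_p(\epsilon)$, replacing $\hat K$ by $K$ changes $QU^e$ by a negligible matrix. After this replacement, the long part is that of Lemma 4 without the factor $\sqrt{1-\alpha}$. The remaining nonzero columns are bounded in number and are bounded linear combinations of those in Step 2. Their correction term is again $E(e_1)S_{vu}$ times the first $d$ rows of $B$, which $\Pi$ annihilates. So Lemma 4 holds, and the proofs of Theorems 1 and 2 apply unchanged. ∎

**Proof of Proposition 3.** Condition on slice indicators for which $\hat f_h\ge f_h/2$ for all $h$. This event has probability tending to one. The matrix $\mathsf P=(\hat z_i'\hat z_j/n)_{i,j}$ is a uniformly distributed rank $p$ projection in the orthogonal complement of $(1,\dots,1)'$. With $a_{ij}=\sum_h\hat b_{ih}\hat b_{jh}$,
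$$
\hat\Lambda_0=\sum_{i,j}a_{ij}\{(1-\alpha)n\mathsf P_{ij}^2+\alpha\mathsf P_{ij}\},\qquad
\sum_ia_{ii}=-\sum_{i\ne j}a_{ij}=n(H-1).
$$
The entry $\mathsf P_{11}$ is $1-1/n$ times a $\mathrm{Beta}\{p/2,(n-1-p)/2\}$ variable. Also $\sum_j\mathsf P_{1j}=0$ and $\sum_j\mathsf P_{1j}^2=\mathsf P_{11}$. By exchangeability,
$$
E\hat\Lambda_0=n(H-1)\Big[(1-\alpha)\Big\{\frac{p(p+2)}{n+1}-\frac p{n-1}\Big\}+\frac{\alpha p}{n-1}\Big].
$$
Since $\operatorname{tr}W=(H-1)\{(1-\alpha)p(p+1)+\alpha p\}$,
$$
(E\hat\Lambda_0-\operatorname{tr}W)/p\to-(1-\alpha)(H-1)c\ne0 .
$$

The variable $\hat\Lambda_0/n$ is an $O(\sqrt n)$-Lipschitz function, in Frobenius norm, of the Haar rotation in $SO(n-1)$ that generates $\mathsf P$. A 1-Lipschitz function on this group has variance $O(1/n)$ (Meckes, 2019, Chapter 5). Hence $\operatorname{Var}\hat\Lambda_0=O(n^2)=O(p^2)$, uniformly over the conditioning values.

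Thus $(\hat\Lambda_0-\operatorname{tr}W)/p$, conditioned on the above event, and $(L-\operatorname{tr}W)/p$ are bounded in $L^2$ and have different limiting means. They cannot share a subsequential limit, so (3) fails along every subsequence. ∎

**Proof of Proposition 4.** (a) Take $\gamma$ to be the first coordinate vector. Let $\hat y_i$ be the standardized responses, $\hat A=n^{-1}\sum_i\hat y_i\hat z_i\hat z_i'$ and $\hat m=n^{-1}\sum_i\hat y_i\hat z_i$. Then $\hat U\hat U'=(1-\alpha)\hat A^2+\alpha\hat m\hat m'$, so $\hat\lambda_1\ge(1-\alpha)\|\hat A\|^2$. Since $\Pi$ retains every column in which $B$ vanishes,
$$
\frac{\hat\Lambda_1}n\le\|Q\hat U\Pi\|_F^2+\alpha\hat m_u^2+(1-\alpha)\big(\hat A_{uu}^2+2\|\hat A_{vu}\|^2-\|\hat A\|^2\big). \tag{14}
$$
Here $\hat m_u^2=O_p(1/n)=o_p(\epsilon^2)$. By (11),
$$
\frac{\hat A}\epsilon=\begin{pmatrix}\rho&a'\\a&N\end{pmatrix}+o_p(1),\qquad
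a=\frac{\sum_iy_iu_iv_i}{\sqrt{np}},\qquad N=\frac{\sum_iy_iv_iv_i'}{\sqrt{np}},
$$
and $\|N\|=O_p(1)$.

The $y_i$ are independent of the $v_i$, and distinct products of the signs $y_i$ are orthogonal. Expanding in these products gives $\operatorname{tr}N=O_p(\sqrt p)$ and $\operatorname{tr}N^2=p+o_p(p)$. In $(np)^{3/2}\operatorname{tr}N^3$, the terms with three distinct indices have total second moment $O(n^3p^3)$. The other terms form a sum $\sum_ky_kc_k$, where the $c_k$ depend only on the $v_i$ and $Ec_k^2=O(n^2p^4)$. So $\operatorname{tr}N^3=O_p(\sqrt p)$.

Given all $(y_i,v_i)$, the vector $a$ is centered normal with covariance matrix $p^{-1}\{I+o_p(1)\}$. Therefore $a'N^ka$ tends in probability to $1,0,1,0$ for $k=0,1,2,3$. The vectors $\gamma$, $(0,a')'$ and $(0,a'N)'$ are thus asymptotically orthonormal, and the compression of $\hat A/\epsilon$ to their span tends to
$$
\begin{pmatrix}\rho&1&0\\1&0&1\\0&1&0\end{pmatrix}.
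$$
The largest eigenvalue $\nu$ of this matrix exceeds $\sqrt2$ and satisfies $\rho=\nu(\nu^2-2)/(\nu^2-1)$. Hence
$$
\Delta:=\nu^2-\rho^2-2=\frac{\nu^2-2}{(\nu^2-1)^2}>0 .
$$
By (14),
$$
\hat\Lambda_1\le n\|Q\hat U\Pi\|_F^2-(1-\alpha)\Delta p+o_p(p).
$$
Lemmas 3 and 4 do not require (C3). They show that $(n\|Q\hat U\Pi\|_F^2-\operatorname{tr}W)/p$ has the same subsequential limits as $(L-\operatorname{tr}W)/p$. If (3) held along a subsequence, some such limit $Z$ would be stochastically at most $Z-(1-\alpha)\Delta$, which is impossible.

(b) Average the alternative over $\gamma$ uniform on $\{\pm p^{-1/2}\}^p$, and let $\tilde\gamma$ be an independent copy of $\gamma$. A Gaussian integral shows that, for large $n$, the second moment of the likelihood ratio under $\theta=0$ is
$$
E\big[\{1-\theta^2(\gamma'\tilde\gamma)^2\}^{-n/2}\big]\le E\exp\Big\{\frac{\rho^2p(\gamma'\tilde\gamma)^2}{2(1-\theta^2)}\Big\}\le\Big(1-\frac{\rho^2}{1-\theta^2}\Big)^{-1/2}.
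$$
The last step uses that the even moments of $\sqrt p\,\gamma'\tilde\gamma$ are at most those of a standard normal variable. The right side is bounded when $\rho<1$. By the Cauchy–Schwarz inequality, if the type I error tends to zero along a subsequence, so does the average power. ∎
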